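# Contrastive Moments and VC Dimension: The Moment-Learnability Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vempala and Xiao conjectured in 2011 that the relevant directions of a concept can be detected by moments whose order depends only on the VC dimension of its class and on the required moment gap. We settle this question. As stated, the conjecture is false, even for Gaussian data and affine-invariant classes. It becomes true under three provisos, none of which can be dropped: the class is closed under translations and dilations, the direction has relevance at least $\epsilon$, and the density is at most $B$ times a Gaussian density. For VC dimension $D$, the optimal moment order is then $(B/\epsilon)^{\Theta(D)}$. For isotropic logconcave data, an order depending only on $D$ and $\epsilon$ suffices. The proof combines Gaussian re-weightings, as in the contrastive-moment method of Cao and Vempala, with a rule of signs for VC classes.

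As a consequence, every class on $\mathbb R^d$ that is closed under linear maps and has VC dimension $O(d)$ is agnostically learnable, to any fixed accuracy, in polynomial time under every logconcave distribution. For statistical query algorithms, $O(d)$ cannot be relaxed.

## 1 Introduction

Suppose that the label of a point in $\mathbb R^d$ depends on only a few hidden directions. A standard way to find them is to look for a moment in which the data, or its positive part, differs from a Gaussian. Using moments of order $m$ costs about $d^m$, so the order decides whether the method is efficient. Bounds on $m$ have been proved one concept class at a time, from the geometry of the class. Sample complexity, by contrast, is governed by a single combinatorial parameter. *Does the VC dimension also bound the order of the moments that are needed?*

Vempala and Xiao [VX11] posed this question using the following notion. A *concept* is a Borel function $f:\mathbb R^d\to\{0,1\}$. For a distribution $F$, we write $F^+$ for $F$ conditioned on $f=1$. The standard Gaussian measure is $\gamma$, its density is $\varphi$, and its one-dimensional moments are $\gamma_j$.

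**Definition 1 (Moment-distinguishable).** A distribution is *$(m,\eta)$-moment-distinguishable along* a unit vector $u$ if one of the following holds.

- For some $j\le m$, $\;|\mathbb E(u\cdot x)^j-\gamma_j|\ge\eta$.
- For some unit vectors $v_1,\dots,v_l\perp u$ and some $j$ with $j+l\le m$,
$$\Big|\mathbb E\Big[(u\cdot x)^j\prod_i (v_i\cdot x)\Big]-\mathbb E(u\cdot x)^j\;\mathbb E\prod_i(v_i\cdot x)\Big|\ge\eta .$$

The second clause is written in [VX11] with total degree $m$. We read it as "at most $m$", as their algorithms do.

**Problem** (conjecture of [VX11, Section 1.2]). Let $\mathcal H$ have VC dimension $D$. Is there an $m$, depending only on $D$ and $\eta$, such that for every $f\in\mathcal H$, either $F$ or $F^+$ is $(m,\eta)$-moment-distinguishable along every direction in the relevant subspace of $f$?

In their model, $F$ is the factor of the data distribution that carries the label. The difficulty is that a VC bound supplies none of the usual geometry. As we will see, it bounds neither the number of sign changes on a line nor the Gaussian surface area.

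### 1.1 Results and techniques

Throughout, $C$ denotes an absolute constant that may change from line to line, and $D\ge1$.

**Definition 2.** A class is *scale-free* if it is closed under the substitutions $x\mapsto ax+b$ with $a>0$ and $b\in\mathbb R^d$. A unit vector $u$ is *$\epsilon$-relevant* if, under $F$, every function that is constant on lines parallel to $u$ disagrees with $f$ with probability at least $\epsilon$. A distribution is *$B$-regular* if its density is at most $B$ times that of $N(0,\sigma^2I)$ for some $\sigma\in[1,B]$.

> **Theorem 1 (Main).** Let $f$ belong to a scale-free class of VC dimension at most $D$, and let $u$ be $\epsilon$-relevant. Then $F$ or $F^+$ is $(m,1)$-moment-distinguishable along $u$, where
>
> (a) $m\le(2B/\epsilon)^{CD}$ if $F$ is $B$-regular;
>
> (b) $m$ depends only on $D$ and $\epsilon$ if $F$ is isotropic and logconcave.

The gap is $1$, so the theorem covers every $\eta\le1$ at once. Nothing depends on $d$. The next result shows that (a) is optimal up to the constant in the exponent.

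> **Theorem 2 (Lower Bound).** There are constants $D_0$ and $\lambda_0>0$ with the following property. For every integer $D\ge D_0$ and every $0<\lambda\le\lambda_0$, put $m=\lfloor\lambda^{-D/400}\rfloor$. There is a union $S\subset\mathbb R$ of $O(m)$ intervals such that $\gamma(S)=\lambda$, the conditional law $\gamma|_S$ has the same first $m$ moments as $\gamma$, and the class $\{1_S(at+b):a,b\in\mathbb R\}$ has VC dimension less than $D$.

To compare the theorems, let $\epsilon\le1/2$, take $\lambda=\epsilon/B\le\lambda_0$, and set $F=\epsilon\,\gamma|_S+(1-\epsilon)\,\gamma|_{S^c}$. This distribution is $B$-regular and its one direction is $\epsilon$-relevant. Yet $F$ and $F^+$ both match $\gamma$ exactly up to order $\lfloor(B/\epsilon)^{D/400}\rfloor$. Each hypothesis of Theorem 1 is needed:

- With $D=D_0$, $B=1$ and $\epsilon\to0$, the example refutes the conjecture as stated, for Gaussian data and affine-invariant classes.
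- With $D=D_0$, $\epsilon=1/2$ and $B\to\infty$, it shows that some assumption on $F$ is necessary.
- The translates of $\{\sin Tt>0\}$ have VC dimension at most 2, as do the dilates of $\{\sin(T\log|t|)>0\}$. As $T\to\infty$, both sets have measure tending to $1/2$ and conditional moments tending to those of $\gamma$. So both closure properties are necessary.

The proof of Theorem 1 also gives a learning algorithm. Here we do not assume that the concepts depend on few directions. That is part of the conclusion.

> **Theorem 3 (Linear VC Dimension).** Let $d\ge2$ and $K\ge1$. Let $\mathcal H$ be a class on $\mathbb R^d$ of VC dimension at most $Kd$, closed under $x\mapsto Ax$ for every $d\times d$ matrix $A$.
>
> (a) Every $f\in\mathcal H$ agrees almost everywhere with a function of at most $5K$ linear forms.
>
> (b) $\mathcal H$ is agnostically learnable to excess error $\epsilon$ in time $d^{(2/\epsilon)^{O(K)}}$ under every Gaussian density, and in time $d^{m(K,\epsilon)}$ under every logconcave density.
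>
> (c) For every large $K$ and all sufficiently large $d$, there is such a class that is hard under $\gamma$ even without noise: a statistical query learner with error $\lambda_0/2$ needs $2^{\Omega(\sqrt d)}$ queries or tolerance $d^{-2^{\Omega(K)}}$.

Our use of Gaussian re-weightings follows Cao and Vempala [CV23], who recover a hidden margin from unlabeled data. They use Gaussian re-weightings to expose the hidden direction, a count of sign changes to limit cancellation, and a Taylor expansion of the weight to obtain a quantitative gap. Each step has a counterpart here.

1. Re-weighted means span the relevant subspace, and this bounds its dimension by $D$.
2. On each line, the concept is close to one with few sign changes.
3. A suitable Gaussian weight turns the resulting contrast into a large gap in an ordinary moment.

These steps are the following three lemmas. We write $|p|_1$ for the sum of the absolute values of the coefficients of a polynomial or power series $p$.

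**Lemma 1 (Contrastive Mean).** *For a concept $f$, let $V$ be the span of the re-weighted means*
$$\mu_b=\int f(x)\,(x-b)\,\varphi(x-b)\,dx,\qquad b\in\mathbb R^d.$$
*Then $f$ agrees almost everywhere with a function of the projection onto $V$, and $\dim V$ is at most the VC dimension of the translates of $f$.*

**Lemma 2 (Rule of Signs for VC Classes).** *Let $f$ be a concept on $\mathbb R$ such that $\{f(at+b):a>0,\ b\in\mathbb R\}$ has VC dimension at most $D$. For $\eta\in(0,1)$, put $\kappa=(\eta/C)^{D+4}$. Then for every bounded interval $I$,*
$$\int_I|f(t+h)-f(t)|\,dt\le50\eta|I|\qquad\text{whenever }|h|\le\kappa|I|.$$
*Moreover, outside a $100\eta$ fraction of $I$, $f$ agrees with a concept that changes value at most $1/\kappa$ times.*

**Lemma 3 (Weight with Small Coefficients).** *For $\alpha\ge1$, let $n=\lceil2000\alpha^2\rceil$ and*
$$w(t)=\sqrt{\frac{\alpha}{2\pi}}\int_3^4e^{-\alpha(t-c)^2/2}\,dc .$$
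*Then $0\le w\le1$ and $\mathbb E_\gamma w\ge10^{-3}$. There is a polynomial $\tilde w$ of degree less than $n$ with $|\tilde w|_1\le\sqrt\alpha\,e^{-\alpha}$, such that $\|w-\tilde w\|_{L^2}\le e^{-\alpha}$ under every probability distribution whose $2n$-th moment is at most $\gamma_{2n}+1$.*

### 1.2 Related Work

The closest work is [VX11], whose learning theorem takes moment-distinguishability as a hypothesis. The hypothesis is known for convex concepts under a Gaussian [Vem10]. Diakonikolas, Ma, Ren and Tzamos [DMRT25] proved a related third-moment statement for intersections of two halfspaces with a margin. Moments of bounded order also determine a truncated Gaussian when the boundary is algebraic of bounded degree [Tr26]. All of these arguments use the shape of the boundary.

The same is true of the general tools for agnostic learning. Polynomial regression [KKMS08] has been analyzed through Gaussian surface area [KOS08, Kan11], and for functions of halfspaces under logconcave distributions [KKM13]. The smoothed analysis of [CKK+24] assumes both low intrinsic dimension and bounded surface area. Theorem 3 assumes neither. The sets in Theorem 2 have surface area $\Omega(\sqrt m)$, so no surface-area bound in terms of $D$ could give Theorem 1. We know of no earlier bound on moment order or approximation degree in terms of VC dimension and invariance alone.

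Several ingredients are borrowed. Applying Haussler's packing bound to the translates of a set is a device from arithmetic regularity [AFZ19]; see also [Sis21]. The average over dilations in Lemma 2 is the computation behind Calderón's formula [Cal64]. Unions of intervals that match Gaussian moments appear in [DKZ20, DKPZ24]. What is new in Theorem 2 is that the VC dimension of the affine orbit stays fixed as the number of intervals grows. The step from matching moments to a statistical query bound is standard [Szö09, DKS17].

## 2 Warm-up: Sign Changes in One Dimension

Let $F$ have a density and finite moments on $\mathbb R$, and let both labels have positive probability. If $f$ changes value exactly at $t_1,\dots,t_s$, then $\prod_i(t-t_i)\,(dF^+-dF)$ has constant sign. So $F^+$ and $F$ differ in a moment of order at most $s$. This is the mechanism of Descartes' rule as used in [CV23].

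By Theorem 2, a VC bound does not control $s$. Lemma 2 says that it controls $s$ once a small set is discarded. The reason is that a rapidly oscillating function is nearly uncorrelated with most of its dilates, while a VC class cannot contain many well-separated functions.

**Lemma 4 (Packing [Hau95]).** *In a class of VC dimension at most $D$, and under any probability measure, a subset that is $\eta$-separated in $L^1$ has at most $e(D+1)(2e/\eta)^D$ elements.*

*Proof of Lemma 2.* By invariance, take $I=[0,1]$. Let $f_0=f\cdot1_{[0,1]}$. We use the Fourier transform with kernel $e^{-2\pi i\xi t}$, and let $g$ be the part of $f_0$ with frequencies $|\xi|>T$. For $a\in[1,2]$ and $b\in\mathbb R$, regard $f_{a,b}(t)=f_0(at+b)$ and $g_{a,b}(t)=g(at+b)$ as elements of $L^2[0,1]$.

Each $f_{a,b}$ is a member of the VC class times the indicator of an interval. Use Lemma 4 for the first factor and a grid of endpoints for the second. This gives $\{0,1\}$-valued functions $\psi_1,\dots,\psi_M$ on $[0,1]$, with $M\le(C/\eta)^{D+2}$, such that every $f_{a,b}$ is within $L^1$ distance $\eta$ of some $\psi_i$. The $L^2$ distance is then at most $\sqrt\eta$, so
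$$\langle g_{a,b},f_{a,b}\rangle\le\Big(\sum_i\langle g_{a,b},\psi_i\rangle^2\Big)^{1/2}+\sqrt\eta\,\|g_{a,b}\|_2. \tag{1}$$

The function $b\mapsto\langle g_{a,b},\psi_i\rangle$ has Fourier transform $\hat g(\xi)\hat\psi_i(-a\xi)$. Also $\int_1^2|\hat\psi_i(-a\xi)|^2da\le1/|\xi|$. By Plancherel's theorem,
$$\int_1^2\!\!\int_{\mathbb R}\langle g_{a,b},\psi_i\rangle^2\,db\,da\le\frac{\|g\|_2^2}{T}.$$
For each $a$, Fubini's theorem gives
$$\int_{\mathbb R}\langle g_{a,b},f_{a,b}\rangle\,db=\int_{\mathbb R} gf_0=\|g\|_2^2,\qquad\int_{\mathbb R}\|g_{a,b}\|_2^2\,db=\|g\|_2^2 .$$
Now $f_{a,b}=0$ unless $b\in[-2,1]$. Integrating (1) over $[1,2]\times[-2,1]$ and applying Cauchy–Schwarz, we get
$$\|g\|_2^2\le\sqrt3\,\big(\sqrt{M/T}+\sqrt\eta\big)\|g\|_2 .$$
Choose $T=M/\eta$, so that $\|g\|_2^2\le12\eta$. For a large enough constant in the definition of $\kappa$, we have $\kappa\le\min(\eta,\sqrt\eta/(2\pi T))$. Then for $|h|\le\kappa$,
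$$\|f_0(\cdot+h)-f_0\|_1=\|f_0(\cdot+h)-f_0\|_2^2\le(2\pi Th)^2+4\|g\|_2^2\le49\eta .$$
Passing from $f_0$ to $f$ adds at most $|h|\le\eta$. This proves the first claim.

For the second, cut $[0,1]$ into $r=\lceil1/\kappa\rceil$ equal pieces and replace $f$ by its majority value on each. On a piece $J$, this changes a set of measure at most $r\iint_{J\times J}|f(s)-f(t)|\,ds\,dt$. The total is at most $r\int_{|h|\le1/r}50\eta\,dh=100\eta$. ∎

## 3 General Case: Concepts in High Dimension

Both upper bounds use the following property, which is preserved by invertible affine changes of variable.

**Definition 3.** A concept $f$ is *$D$-tame* if

1. it agrees almost everywhere with a function of the projection onto a subspace $V$ of dimension at most $D$, and
2. for all $x_0,v\in\mathbb R^d$, the functions $t\mapsto f(x_0+(at+b)v)$ with $a>0$, $b\in\mathbb R$ form a class of VC dimension at most $D$.

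### 3.1 Algorithm

The learner in Theorem 3 is $L^1$ polynomial regression [KKMS08]. It needs no description of $\mathcal H$.

> **Algorithm 1.** Input: labeled examples and a degree $m$.
>
> - Find a polynomial $p$ of degree at most $m$ that minimizes the empirical $L^1$ error.
> - Return the threshold function $1\{p(x)\ge t\}$ with the smallest empirical error.

Suppose that every concept in the class is within $L^2$ distance $\epsilon$ of a polynomial of degree $m$. It is shown in [KKMS08] that, with repetition and validation, the algorithm then achieves error $\mathrm{opt}+O(\epsilon)$ with high probability in time $\mathrm{poly}(d^m/\epsilon)$.

### 3.2 Analysis

We state two quantitative lemmas and prove them in Section 4.

**Lemma 5 (Approximation).** *Let $f$ be $D$-tame and $\theta\in(0,1)$. Let $U\supseteq V$ be a subspace of dimension at most $D+1$, with a fixed orthonormal basis, and let $\rho$ be a distribution on $U$. In each case below there is a polynomial $p$ on $U$ with $\mathbb E_\rho(p-f)^2\le\theta$.*

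*(a) If $\rho$ is $B$-regular, then $\deg p\le m_0:=\lceil(2B/\theta)^{CD}\rceil$ and $|p|_1\le m_0^{3m_0}$.*

*(b) If $\rho$ is isotropic and logconcave, then $p$ belongs to a finite list that depends only on $D$ and $\theta$.*

**Lemma 6 (Quantitative Moment Gap).** *Let $u$ be $\epsilon$-relevant for $f$ under $\rho$. Use orthonormal coordinates $(t,y)$ with $t=u\cdot x$, and let $\bar\rho$ be the product of $N(0,1)$ with the $y$-marginal of $\rho$. Let $p$ have degree at most $m_0$ and satisfy $\mathbb E_\rho(p-f)^2\le10^{-4}\epsilon$. Suppose that $\Lambda\ge2$ bounds $|p^2|_1$, $|(1-p)^2|_1$, and the $L^2(\rho)$ and $L^2(\bar\rho)$ norms of all monomials of degree at most $2m_0$. Then $\rho$ or $\rho^+$ is $(m,1)$-moment-distinguishable along $u$, with $m=O(m_0+\log^2(\Lambda/\epsilon))$.*

*Proof of Theorem 1.* The concept $f$ is $D$-tame. Condition 1 follows from Lemma 1. Condition 2 holds because
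$$f(x_0+(at+b)v)=f\big(a(x_0+tv)+(1-a)x_0+bv\big)$$
is the restriction of a member of the class to a fixed line.

Let $U=V+\mathbb Ru$ and let $\rho$ be the marginal of $F$ on $U$. Taking marginals preserves both $B$-regularity and isotropic logconcavity. Since $F$ has a density, we may regard $f$ as a function on $U$, and $u$ remains $\epsilon$-relevant. Apply Lemma 5 with $\theta=10^{-4}\epsilon$, in a basis containing $u$, and then apply Lemma 6.

In case (a), a monomial of degree at most $2m_0$ has second moment at most $B(4\sigma^2m_0)^{2m_0}$ under both $\rho$ and $\bar\rho$. Since $\sigma\le B\le m_0$, we can take $\log\Lambda=O(m_0\log m_0)$. Hence $m\le(2B/\epsilon)^{CD}$.

In case (b), the list of polynomials is finite and the moments are uniformly bounded by Fact 1 below. So $m_0$ and $\Lambda$ are bounded in terms of $D$ and $\epsilon$. ∎

*Proof of Theorem 3(a) and (b).* We show that every $f\in\mathcal H$ is $5K$-tame.

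Suppose that the translates of $f$ shatter $x_1,\dots,x_s$, where $s\le d$. Then $\mathcal H$ shatters the $s(d-s)$ points $e_i+e_j$ with $i\le s<j$. Indeed, given labels $\ell_{ij}$, choose $b_j$ with $f(x_i+b_j)=\ell_{ij}$ for all $i$, and set $Ae_i=x_i$ and $Ae_j=b_j$.

If $Kd<\lfloor d^2/4\rfloor$, the translates therefore cannot shatter $\lfloor d/2\rfloor$ points. Their VC dimension $s$ then satisfies $sd/2\le s(d-s)\le Kd$, and Lemma 1 gives $\dim V\le2K$. Otherwise $d\le5K$, and condition 1 is trivial. This proves (a).

Next suppose that the functions $f(x_0+(at+b)v)$ shatter $t_1,\dots,t_r$. Then $\mathcal H$ shatters the points $t_le_{2i-1}+e_{2i}$ with $l\le r$ and $i\le\lfloor d/2\rfloor$. To see this, set $Ae_{2i-1}=a_iv$ and $Ae_{2i}=x_0+b_iv$, choosing $(a_i,b_i)$ separately for each $i$. So $r\lfloor d/2\rfloor\le Kd$, which gives $r\le3K$.

For (b), an affine change of variable makes the distribution isotropic without affecting tameness or degrees. Apply Lemma 5 with $U=V$ and $\theta=\epsilon^2/C$, taking $B=1$ in the Gaussian case, and run Algorithm 1. ∎

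## 4 Proofs

### 4.1 Preliminaries

**Fact 1 [KS16, Theorem 2].** For each $r$ there are $a_r,b_r>0$ such that every isotropic logconcave density on $\mathbb R^r$ is at most $\Psi_r(x)=b_re^{-a_r\|x\|}$.

**Fact 2 (Warren; see [GJ95]).** If $M\ge n$, then $M$ polynomials of degree at most $\Delta$ in $n$ real variables realize at most $(8e\Delta M/n)^n$ sign vectors in $\{-,0,+\}^M$.

**Fact 3.** For a univariate polynomial $p$ of degree at most $m$, with norms taken under $\gamma$,
$$\|p\|_2\le3^m\|p\|_1\qquad\text{and}\qquad\|p'\|_1\le C\sqrt m\,\|p\|_1 .$$
The first follows from hypercontractivity, $\|p\|_4\le3^{m/2}\|p\|_2$, and Hölder's inequality. The second is Freud's inequality [Fre71].

### 4.2 Contrastive Means and Approximation

*Proof of Lemma 1.* Let $G=f*\varphi$, so that $\nabla G(b)=\mu_b$. For $v\perp V$ we have $G(\cdot+v)=G$. Convolution with $\varphi$ is injective on bounded functions, so $f(\cdot+v)=f$ almost everywhere. By Fubini's theorem, $f$ is almost everywhere constant on almost every translate of $V^\perp$. This is the first claim.

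Let $r=\dim V\ge1$, and choose $b_1,\dots,b_r$ such that the $\mu_{b_i}$ are linearly independent. The smooth map $\Phi(b)=(G(b_i+b))_{i\le r}$ has rank $r$ at $0$, so its image contains a cube in $\mathbb R^r$. For small $\eta$, the image therefore contains $c_f\eta^{-r}$ points that are $\eta$-separated in $\ell_\infty$, where $c_f>0$ does not depend on $\eta$.

Let $\nu$ be the uniform mixture of the Gaussians $N(b_i,I)$. Then
$$\|\Phi(b)-\Phi(b')\|_\infty\le r\,\|f(\cdot+b)-f(\cdot+b')\|_{L^1(\nu)}.$$
If the translates have VC dimension $s$, Lemma 4 gives $c_f\eta^{-r}\le e(s+1)(2er/\eta)^s$. Letting $\eta\to0$ shows that $r\le s$. ∎

*Proof of Lemma 5.* We first approximate $f$ by a Lipschitz function. Fix $\eta\in(0,1)$ and take $\kappa$ from Lemma 2.

The law $N(0,1)$ is a mixture of uniform distributions on intervals $[-R,R]$, where $R>0$ has density $2R^2\varphi(R)$. In particular $\Pr(2R<\eta)\le\eta$. Applying Lemma 2 on each line parallel to $h$ gives
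$$\mathbb E_\gamma|f(x+h)-f(x)|\le51\eta\qquad\text{whenever }\|h\|\le\eta\kappa .$$
Now replace $f$ by its version that depends only on the projection onto $V$. Put $\delta=\eta^2\kappa/\sqrt D$ and $g(x)=\mathbb Ef(x+\delta Z)$, where $Z$ is a standard Gaussian on $V$. By Markov's inequality, $\Pr(\delta\|Z\|>\eta\kappa)\le\eta$. Hence
$$\mathbb E_\gamma|f-g|\le52\eta,\qquad0\le g\le1,\qquad\|\nabla g\|\le1/\delta\le(C/\eta)^{D+6}. \tag{2}$$

(a) Apply (2) to the tame concept $f(\sigma\,\cdot)$ with $\eta=\theta/(106B)$. Let $p_0$ be the Hermite expansion of $g$ truncated at degree $m_0$. For a large enough constant in its definition, $m_0\ge\max(\delta^{-2}\eta^{-1},D+1)$. Then
$$\mathbb E_\gamma(g-p_0)^2\le\mathbb E_\gamma\|\nabla g\|^2/m_0\le\eta.$$
So $p(x)=p_0(x/\sigma)$ satisfies $\mathbb E_\rho(p-f)^2\le B(2\eta+104\eta)=\theta$.

The expansion has at most $(m_0+1)^{D+1}$ terms, with coefficients of absolute value at most $1$. Each normalized Hermite polynomial in it has coefficient norm at most $m_0^{m_0}$. Since $\sigma\ge1$, we get $|p|_1\le m_0^{3m_0}$.

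(b) Let $r=\dim U$ and $\Psi=\Psi_r$. For every $R$,
$$\int(f-g)^2\Psi\le52\eta\sup_{\|x\|\le R}\frac{\Psi}{\varphi}+\int_{\|x\|>R}\Psi .$$
Choose $R$ and then $\eta$, depending only on $r$ and $\theta$, to make this at most $\theta/4$. The $(1/\delta)$-Lipschitz functions with values in $[0,1]$ form a compact subset of $L^2(\Psi)$. Polynomials are dense in $L^2(\Psi)$, because $\Psi$ has an exponential moment. So finitely many polynomials approximate all these functions to within $\sqrt\theta/2$. Since the density of $\rho$ is at most $\Psi$, the claim follows. ∎

### 4.3 From Re-weighted Moments to Ordinary Moments

*Proof of Lemma 3.* The function $w$ is $1_{[3,4]}$ convolved with $N(0,1/\alpha)$. So $0\le w\le1$, and
$$\mathbb E_\gamma w=\Pr\big(N(0,1+1/\alpha)\in[3,4]\big)\ge\gamma([3,4])>10^{-3}.$$
For $c\ge3$, the power series of $e^{-\alpha(t-c)^2/2}=e^{-\alpha c^2/2}e^{\alpha ct}e^{-\alpha t^2/2}$ has coefficient norm at most $e^{-\alpha(c^2-2c-1)/2}\le e^{-\alpha}$. This is why the weight is centered away from the origin. It follows that $|w|_1\le\sqrt{\alpha/2\pi}\,e^{-\alpha}$.

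Write $w(t)=\int\omega(\xi)e^{i\xi t}d\xi$, where $|\omega(\xi)|\le e^{-\xi^2/(2\alpha)}/(2\pi)$. Split $w=w_1+w_2$, with $w_1$ the contribution of $|\xi|\le4\alpha$. Both $\sup|w_2|$ and $|w_2|_1$ are at most
$$\int_{|\xi|>4\alpha}|\omega(\xi)|e^{|\xi|}\,d\xi\le e^{-4\alpha}/\pi.$$
Let $\tilde w$ be the Taylor polynomial of $w_1$ of degree $n-1$. Then $|\tilde w|_1\le|w|_1+|w_2|_1\le\sqrt\alpha\,e^{-\alpha}$. Also
$$|w_1(t)-\tilde w(t)|\le\sqrt\alpha\,(4\alpha|t|)^n/n!.$$
Since $\gamma_{2n}+1\le(2n)^n$, the right side has $L^2$ norm at most $\sqrt\alpha\,(4\sqrt2\,e\alpha/\sqrt n)^n\le\sqrt\alpha\,e^{-n}$. Adding $\sup|w_2|$ leaves a total of at most $e^{-\alpha}$. ∎

*Proof of Lemma 6.* For $i\in\{0,1\}$, let $\rho_i$ be the unnormalized restriction of $\rho$ to $\{f=i\}$. Let $\bar\rho_i$ be the product of $N(0,1)$ with the $y$-marginal of $\rho_i$, and put $\nu_i=\bar\rho_i-\rho_i$. Set $Q_0=p^2$ and $Q_1=(1-p)^2$. With $w$, $\tilde w$ and $n$ from Lemma 3, consider the contrast
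$$\Gamma=\sum_{i}\int w(t)\,Q_i\,d\nu_i .$$

*The contrast is large.* We have $\sum_i\int wQ_i\,d\rho_i\le\mathbb E_\rho(p-f)^2\le10^{-4}\epsilon$. The minimum of the two $y$-marginals has total mass equal to the least error of a predictor of $f$ from $y$, which is at least $\epsilon$. Since $Q_0+Q_1\ge1/2$, we get $\sum_i\int wQ_i\,d\bar\rho_i\ge\frac12\cdot10^{-3}\epsilon$. Therefore
$$\Gamma\ge4\cdot10^{-4}\epsilon. \tag{3}$$

*Small moment gaps would make it small.* Let $m=2n+2m_0$, and suppose that neither $\rho$ nor $\rho^+$ is $(m,1)$-moment-distinguishable along $u$. Combining the two clauses of Definition 1, each of them satisfies
$$|\mathbb E\,t^jy^\beta-\gamma_j\,\mathbb E\,y^\beta|\le1+\mathbb E|y^\beta|\qquad(j+|\beta|\le m).$$
For $|\beta|\le2m_0$, the integral of $t^jy^\beta$ against $\nu_0+\nu_1$ is thus at most $1+\Lambda$ in absolute value. Multiplying the inequality for $\rho^+$ by $\rho(f=1)$ gives the same bound for $\nu_1$. So $|\int t^jy^\beta d\nu_i|\le3\Lambda$ for both $i$, and
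$$\Big|\int\tilde wQ_i\,d\nu_i\Big|\le3\Lambda\,|\tilde w|_1|Q_i|_1\le3\Lambda^2\sqrt\alpha\,e^{-\alpha}.$$
Under both $\rho$ and $\bar\rho$, the $2n$-th moment of $t$ is at most $\gamma_{2n}+1$ and $\|Q_i\|_2\le\Lambda^2$. By Lemma 3 and Cauchy–Schwarz, $|\int(w-\tilde w)Q_i\,d\nu_i|\le2\Lambda^2e^{-\alpha}$.

Hence $\Gamma\le10\Lambda^2\sqrt\alpha\,e^{-\alpha}$. For $\alpha=C\log(\Lambda/\epsilon)$, this contradicts (3). ∎

### 4.4 Lower Bounds

*Proof of Theorem 2.* Let $L=4\sqrt m$ and $N=\lceil C_1m\rceil$, for a large constant $C_1$. Cut $[-L,L)$ into $N$ equal *blocks* of length $h=2L/N$. Cut each block into $q=\lfloor1/(4\lambda)\rfloor$ equal *cells*. For suitable $D_0$ and $\lambda_0$ we have $q\ge\max(2^{16},\lambda^{-1/2})$ and $N\le q^{D/100}$, and hence
$$30DNq\le q^{D/50}.$$
We will select one cell in each block, and let $S$ consist of one interval in each selected cell. The selection controls the VC dimension, and the lengths of the intervals control the moments.

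**Selecting the cells.** Select uniformly and independently in each block. Given points $x_1,\dots,x_D$ and maps $t\mapsto a_it+b_i$ for $i\le D$, form the table that records which cell, if any, contains each $a_ix_j+b_i$. The table is determined by the signs of $D^2(Nq+1)$ quadratic polynomials in $3D$ variables. By Fact 2, there are at most $(30DNq)^{3D}\le q^{3D^2/50}$ tables.

Any $r$ distinct cells are all selected with probability at most $q^{-r}$. So a fixed table contains $D^2/8$ or more distinct selected cells with probability at most $2^{D^2}q^{-D^2/8}\le q^{-D^2/16}$. Since $3/50<1/16$, some selection has the following property:

$(\ast)$ The images of any $D$ points under any $D$ affine maps meet fewer than $D^2/8$ selected cells.

**The VC dimension.** Fix such a selection and points $x_1<\dots<x_D$. Choose affine maps one at a time, each sending the points into at least $D/8$ selected cells not met before. By $(\ast)$, this stops after fewer than $D$ maps. Let $\mathcal T$ be the set of selected cells met, so $|\mathcal T|<D^2/8$. Every affine map now meets fewer than $D/8$ selected cells outside $\mathcal T$.

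Each trace $\{j:ax_j+b\in S\}$ is a union of two sets.

- The first comes from the intervals in $\mathcal T$. It is determined by the signs of at most $D^3$ affine functions of $(a,b)$, so it has $O(D^6)$ possible values.
- The second is a union of fewer than $D/8$ runs of consecutive indices. It has at most $\sum_{i\le D/4}\binom{D+1}{i}\le2^{0.82(D+1)}$ possible values.

For $D\ge D_0$ there are fewer than $2^D$ traces. So the VC dimension is less than $D$, whichever intervals we choose inside the selected cells.

**Matching the moments.** Let $p$ have degree at most $m$. By Cauchy–Schwarz and Fact 3,
$$\int_{|t|>L}|p|\,d\gamma\le3^me^{-4m}\|p\|_1\le0.06\|p\|_1 .$$
For large $C_1$, the density $\varphi$ varies by a factor of at most $e^{hL}\le2$ on each block $J$. Fact 3 then bounds the oscillation of $p$:
$$\sum_J\gamma(J)\operatorname{osc}_J p\le2h\|p'\|_1\le0.04\|p\|_1 .$$
So for any probability measures $\pi_J$ on the blocks,
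$$\Big|\mathbb E_\gamma p-\sum_J\gamma(J)\,\mathbb E_{\pi_J}p\Big|\le0.1\|p\|_1\le\frac19\sum_J\gamma(J)\,|\mathbb E_{\pi_J}p| .$$
The difference on the left is thus a linear functional, of norm at most $1/9$, of the vector $(\gamma(J)\mathbb E_{\pi_J}p)_J\in\ell_1^N$. By the Hahn–Banach theorem, there is $z\in Z:=[-1/9,1/9]^N$ such that
$$\mathbb E_\gamma p=\sum_J(1+z_J)\,\gamma(J)\,\mathbb E_{\pi_J}p\qquad\text{for all }p\text{ of degree at most }m. \tag{4}$$

For $z'\in Z$, let $I_J(z')$ be the initial subinterval of the selected cell of $J$ with Gaussian measure $\lambda(1+z'_J)\gamma(J)$. It exists because the cell has measure at least $\gamma(J)/(2q)\ge2\lambda\gamma(J)$. Map $z'$ to the set of $z\in Z$ that satisfy (4) with $\pi_J=\gamma|_{I_J(z')}$. This correspondence has nonempty convex values and a closed graph, so by Kakutani's theorem it has a fixed point $z$.

For $S=\bigcup_JI_J(z)$, equation (4) reads $\int_Sp\,d\gamma=\lambda\,\mathbb E_\gamma p$. Hence $\gamma(S)=\lambda$ and the first $m$ moments match. ∎

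Every block contains a boundary point of $S$. This gives the surface area $\Omega(1/h)=\Omega(\sqrt m)$ mentioned in Section 1.2.

*Proof of Theorem 3(c).* Take $S$ from Theorem 2 with $\lambda=\lambda_0$ and $D=\lfloor K/C\rfloor$, so that $m=2^{\Theta(K)}$. The class $\{1_S(a\cdot x):a\in\mathbb R^d\}$ is closed under linear maps. By Fact 2, it has at most $(16eNn/d)^d$ traces on $n\ge d$ points. Its VC dimension is therefore $O(d\log N)$, which is at most $Kd$ for large $C$.

For a unit vector $v$, put $g_v(x)=1_S(v\cdot x)-\lambda$. The Hermite coefficients of $1_S-\lambda$ vanish through degree $m$, so $|\mathbb E_\gamma g_ug_v|\le|u\cdot v|^{m+1}$. A random choice gives $M=2^{\Omega(\sqrt d)}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Set $\beta=d^{-(m+1)/4}$ and $\tau=\sqrt{8\beta}$.

The *reference value* of a query $\psi(x,y)\in[-1,1]$ is its mean when $y$ is an independent Bernoulli$(\lambda)$ variable. Under target $v$, the true mean differs from this by $\mathbb E_\gamma[(\psi(x,1)-\psi(x,0))g_v(x)]$. If the difference exceeds $\tau$ in absolute value for $r$ of the $M$ vectors, Cauchy–Schwarz gives $r\tau\le2\sqrt{r+r^2\beta}$. So $r\le1/\beta$.

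Let the oracle return the reference value whenever tolerance $\tau$ permits. Count the error of the output as one more query. Its reference value is at least $\lambda$, so an error of at most $\lambda/2$ is a deviation greater than $\tau$ once $d$ is large. For a uniformly random target, a learner making $Q$ queries therefore succeeds with probability at most $(Q+1)/(\beta M)$. For fixed $m$ and large $d$, we have $\beta M=2^{\Omega(\sqrt d)}$. ∎

## 5 Discussion and Future Directions

For a class with no preferred origin or unit of length, the VC dimension bounds both the number of relevant directions and the order of the moments that detect them. Three questions remain.

- **Logconcave Rates.** Theorem 1(b) uses compactness and gives no explicit bound. What is the optimal order under exponential tails?
- **The Exponent.** Theorems 1 and 2 determine $\log m$ up to a constant factor. We have not tried to optimize that factor.
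- **Noiseless Labels.** Can every class in Theorem 3 be learned under a Gaussian in time $(d/\epsilon)^{O_K(1)}$ when there is no noise? Theorem 2 does not rule this out, because it bounds the VC dimension on a line rather than in $\mathbb R^d$.

## References

[AFZ19] N. Alon, J. Fox, Y. Zhao. Efficient arithmetic regularity and removal lemmas for induced bipartite patterns. *Discrete Analysis*, 2019.

[Cal64] A. P. Calderón. Intermediate spaces and interpolation, the complex method. *Studia Math.*, 1964.

[CKK+24] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. COLT 2024.

[CV23] X. Cao, S. Vempala. Contrastive moments: unsupervised halfspace learning in polynomial time. arXiv:2311.01435.

[DKPZ24] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. Statistical query lower bounds for learning truncated Gaussians. COLT 2024.

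[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[DKZ20] I. Diakonikolas, D. Kane, N. Zarifis. Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. NeurIPS 2020.

[DMRT25] I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. COLT 2025.

[Fre71] G. Freud. On an inequality of Markov type. *Soviet Math. Dokl.*, 1971.

[GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[Kan11] D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.

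[KKM13] D. Kane, A. Klivans, R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. COLT 2013.

[KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

[KOS08] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS 2008.

[KS16] A. Kim, R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.

[Sis21] O. Sisask. Convolutions of sets with bounded VC-dimension are uniformly continuous. *Discrete Analysis*, 2021.

[Szö09] B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. ALT 2009.

[Tr26] A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.

[Vem10] S. Vempala. Learning convex concepts from Gaussian distributions with PCA. FOCS 2010.

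[VX11] S. Vempala, Y. Xiao. Structure from local optima: factoring distributions and learning subspace juntas. arXiv:1108.3329.
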